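# One Lemma for the Duality of Totally Balanced Packing and Covering Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 0-1 matrix with no zero row defines a packing game and a covering game with unit weights. Deng, Ibaraki and Nagamochi proved that if the packing game is totally balanced, then the covering game has a nonempty core, and that if the covering game is totally balanced, then so is the packing game. We derive both theorems from a single short lemma on integer-valued cost games. The proof starts from the definition of the core and uses no linear programming.

## 1 Introduction

The core of a cooperative game consists of the ways of sharing a profit or a cost to which no coalition can object. When the game comes from an optimization problem, its core is usually studied through linear programming duality. Shapley and Shubik treated the assignment game in this way [12], and Owen did the same for linear production games [10]. Deng, Ibaraki and Nagamochi showed that a packing or covering game has a nonempty core exactly when its linear relaxation has an integer optimum [2].

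In [3], the same authors proved two theorems about the unit-weight packing and covering games of one matrix. A totally balanced packing game forces the covering game to have a nonempty core [3, Theorem 3], and a totally balanced covering game forces the packing game to be totally balanced [3, Theorem 4]. The first proof combines an averaging argument with induction on the columns. The second uses induction on the rows, with three cases, followed by a reduction between linear programs. Both rely on the core characterizations of [2] and on the duality theorem. The subject is also treated in a later paper with Zang [4], whose proofs we have not been able to consult.

The shortest route we know in earlier work passes through hypergraph theory. Lovász proved that the matching and covering numbers of a hypergraph are equal in two situations [7, 8]; see also the survey by Schrijver [11]. In the first, the matching number equals its fractional version after any deletion of vertices. In the second, the covering number equals its fractional version after any deletion of edges. The two theorems of [3] follow by translating from cores to linear programs with [2], applying the appropriate theorem of Lovász, and translating back.

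The purpose of this note is to remove the translations and to replace the two arguments by one. We apply the same lemma to the covering game and to the cost game $|S|-v(S)$, where $v$ is the packing game. It produces a packing in the first case and the complement of a cover in the second.

The lemma is not claimed as new. Its method, passing to a critical set, is classical in the study of these hypergraph theorems (see [9, §13]). For set functions whose marginal values are all 0 or 1, its statement was proved in fair division by Barman and Verma [1, Theorem 2], and it is also used by Kulkarni, Kulkarni and Mehta [6, Section 4]. In that literature, nondecreasing totally balanced cost games are called XOS valuations. Our contribution is the observation that this one fact, together with the substitution $|S|-v(S)$, gives both duality theorems directly.

Sections 2–4 contain the whole proof and depend on no cited result. Section 5 illustrates the theorems on graphs.

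## 2 The Two Games of a Matrix

A *cost game* $(P,c)$ consists of a finite set $P$ and a real function $c$ on its subsets with $c(\emptyset)=0$. Write $w(R)=\sum_{i\in R}w(i)$. The *core* is the set of real vectors $w$ on $P$ such that

$$w(P)=c(P),\qquad w(R)\le c(R)\quad\text{for all } R\subseteq P.$$

For a *profit game*, the inequalities are reversed. Restricting the function to the subsets of some $T\subseteq P$ gives the *subgame* on $T$. A game is *totally balanced* if all its subgames have nonempty cores. The core of the subgame on $\emptyset$ consists of the empty vector.

Let $A$ be a 0-1 matrix with row set $M$ and column set $N$, and put $E_i=\{j\in N\mid A_{ij}=1\}$. We assume throughout that $A$ has no zero row, since otherwise the covering game is undefined. A *packing* is a set $Q\subseteq M$ such that the sets $E_i$, $i\in Q$, are pairwise disjoint. A *cover* of $T\subseteq M$ is a subset of $N$ meeting $E_i$ for every $i\in T$. Let $\nu(T)$ be the largest size of a packing contained in $T$, and let $\tau(T)$ be the smallest size of a cover of $T$. Disjoint sets need distinct covering elements, and one element per set always suffices, so

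$$\nu(T)\le\tau(T)\le|T|. \tag{1}$$

For $S\subseteq N$, let $M[S]=\{i\in M\mid E_i\subseteq S\}$. The two games are as follows.

1. The *packing game* is the profit game $(N,v)$ with $v(S)=\nu(M[S])$.
2. The *covering game* is the cost game $(M,\tau)$.

They are denoted by $Game(1_m,A,\max)$ and $Game(1_n,A,\min)$ in [3]. Core vectors are there also required to be nonnegative. Our theorems hold under that convention too, since we never use a sign condition on a given core vector, and the core vectors in our conclusions have entries 0 and 1.

## 3 Two Facts about the Core

The first lemma is the only place where total balancedness is exploited.

**Lemma 1** *Let $(P,c)$ be a totally balanced, integer-valued cost game with $c(R)\le|R|$ for all $R\subseteq P$. Then some $U\subseteq P$ satisfies $c(U)=|U|\ge c(P)$.*

**Proof:** Choose an inclusion-minimal $U\subseteq P$ with $c(U)\ge c(P)$, and let $w$ be in the core of the subgame on $U$. For each $i\in U$, minimality gives $c(U-\{i\})<c(U)$. As both values are integers,

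$$w(i)=w(U)-w(U-\{i\})\ \ge\ c(U)-c(U-\{i\})\ \ge\ 1.$$

Hence $|U|\le w(U)=c(U)\le|U|$. □

The second lemma is the familiar observation that a packing and a cover of equal size give core vectors.

**Lemma 2** *Let $T\subseteq M$ satisfy $\nu(T)=\tau(T)$.*

1. *The subgame of the covering game on $T$ has a 0-1 vector in its core.*
2. *If $T=M[S]$, then the subgame of the packing game on $S$ has a 0-1 vector in its core.*

**Proof:** Let $Q$ be a largest packing in $T$. Then $|Q|=\tau(T)$, and $|Q\cap R|\le\nu(R)\le\tau(R)$ for all $R\subseteq T$. The incidence vector of $Q$ proves part 1.

Let $C$ be a smallest cover of $T=M[S]$. Then $C\subseteq S$ and $|C|=v(S)$. For $R\subseteq S$, the set $C\cap R$ covers $M[R]$, so $|C\cap R|\ge\tau(M[R])\ge v(R)$. The incidence vector of $C$ proves part 2. □

## 4 Duality Theorems for Totally Balanced Games

The next two statements contain Theorems 3 and 4 of [3], respectively.

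**Theorem 1** *If the packing game is totally balanced, then $\nu(M[S])=\tau(M[S])$ for every $S\subseteq N$, and the covering game has a nonempty core.*

**Proof:** Define $c(R)=|R|-v(R)$ for $R\subseteq N$, an integer not exceeding $|R|$. If $z$ is in the core of a subgame of the profit game $v$, then the vector with entries $1-z(j)$ is in the core of the corresponding subgame of the cost game $c$. Thus $c$ is totally balanced.

Lemma 1, applied to the subgame of $c$ on $S$, gives $U\subseteq S$ with

$$|U|-v(U)=|U|\ge|S|-v(S).$$

The equation says that $v(U)=0$. Thus $U$ contains no $E_i$, and $S-U$ covers $M[S]$. The inequality says that $|S-U|\le v(S)$. By (1), $\nu(M[S])=\tau(M[S])$. Now take $S=N$ and apply part 1 of Lemma 2. □

As shown in [3], the covering game in Theorem 1 need not be totally balanced. Let the $E_i$ be the three singletons and the three pairs of a three-element set $N$. Then $v(S)=|S|$, which is totally balanced. The three pairs have covering cost 2, while any two of them have cost 1. A vector satisfying the core inequalities of this subgame therefore has total at most $3/2$, and the core is empty.

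In the other direction, Lemma 1 applies without any substitution.

**Theorem 2** *If the covering game is totally balanced, then $\nu(T)=\tau(T)$ for every $T\subseteq M$, and the packing game is totally balanced.*

**Proof:** By (1), Lemma 1 applies to the subgame of $\tau$ on $T$. It gives $U\subseteq T$ with

$$\tau(U)=|U|\ge\tau(T).$$

If two of the sets indexed by $U$ had a common element, that element and one from each remaining set would cover $U$, giving $\tau(U)<|U|$. Hence $U$ is a packing of size at least $\tau(T)$, and $\nu(T)=\tau(T)$ by (1). Now apply part 2 of Lemma 2 to $T=M[S]$ for each $S\subseteq N$. □

By Lemma 2, the equalities in each theorem also imply its hypothesis. This accounts for the asymmetry found in [3]. Total balancedness of the covering game means that $\nu=\tau$ on all sets of rows, whereas total balancedness of the packing game asks for this only on the sets $M[S]$.

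## 5 The Games on Graphs

Let the $E_i$ be the edges of a loopless graph $G$ with vertex set $N$. The two games are then the maximum matching game and the minimum vertex cover game, and we recover Corollaries 1 and 2 of [3]. For this illustration only, we use König's theorem [5]: in a bipartite graph, a largest matching and a smallest vertex cover have the same size.

**Corollary 1** *The following are equivalent.*

1. *$G$ is bipartite.*
2. *The minimum vertex cover game on $G$ is totally balanced.*
3. *The maximum matching game on $G$ is totally balanced.*

**Proof:** Subgraphs of bipartite graphs are bipartite, so 1 implies 2 by König's theorem and Lemma 2. Theorem 2 shows that 2 implies 3. Finally, suppose that $S$ is the vertex set of a cycle of length $2k+1$, so that $v(S)=k$. A core vector $z$ of the subgame on $S$ would satisfy $z(u)+z(u')\ge1$ on every edge $uu'$ of the cycle. Summing gives $2k=2z(S)\ge 2k+1$, a contradiction. Hence 3 implies 1. □

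## 6 Conclusion

Both duality theorems for unit-weight games come from one inequality: a core vector of a cost game charges each player at least that player's marginal cost. In a minimal coalition costing at least as much as the whole, integrality makes each such charge at least one.

Lemma 1 makes no reference to a matrix. Are there other combinatorial optimization games in which the coalitions with $c(U)=|U|$ have a natural description, so that the lemma turns total balancedness into a min-max relation?

## References

[1] S. Barman and P. Verma, "Approximating Nash Social Welfare under Binary XOS and Binary Subadditive Valuations," arXiv:2106.02656, 2021.

[2] X. Deng, T. Ibaraki and H. Nagamochi, "Combinatorial Optimization Games," *Proceedings of the 8th Annual ACM-SIAM Symposium on Discrete Algorithms*, pp. 720–729, 1997.

[3] X. Deng, T. Ibaraki and H. Nagamochi, "Some Duality Properties of Combinatorial Optimization Games," *RIMS Kôkyûroku* 1015, pp. 137–149, 1997.

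[4] X. Deng, T. Ibaraki, H. Nagamochi and W. Zang, "Totally Balanced Combinatorial Optimization Games," *Mathematical Programming* 87, pp. 441–452, 2000.

[5] D. König, "Gráfok és mátrixok," *Matematikai és Fizikai Lapok* 38, pp. 116–119, 1931.

[6] P. Kulkarni, R. Kulkarni and R. Mehta, "Approximating APS under Submodular and XOS Valuations with Binary Marginals," arXiv:2312.08509, 2023.

[7] L. Lovász, "Normal Hypergraphs and the Perfect Graph Conjecture," *Discrete Mathematics* 2, pp. 253–267, 1972.

[8] L. Lovász, "Minimax Theorems for Hypergraphs," in *Hypergraph Seminar*, Lecture Notes in Mathematics 411, Springer, pp. 111–126, 1974.

[9] L. Lovász, *Combinatorial Problems and Exercises*, North-Holland, 1979.

[10] G. Owen, "On the Core of Linear Production Games," *Mathematical Programming* 9, pp. 358–370, 1975.

[11] A. Schrijver, "Fractional Packing and Covering," in *Packing and Covering in Combinatorics*, Mathematical Centre Tracts 106, pp. 201–274, 1979.

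[12] L. S. Shapley and M. Shubik, "The Assignment Game I: The Core," *International Journal of Game Theory* 1, pp. 111–130, 1972.
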